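# CONVERGENCE OF GRADIENT SAMPLING WITHOUT SUFFICIENT DECREASE IN THE SAMPLING BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel proved that, with probability 1, all cluster points of the gradient sampling algorithm are Clarke stationary. His theorem uses three safeguards: a positive Armijo parameter, perturbations no longer than the step, and a stationarity test before each reduction of the sampling radius. We reach the same conclusion for locally Lipschitz $f$ under weaker rules. Steps inside the sampling ball need only decrease $f$. Perturbations that retain part of the decrease may be as long as a fixed multiple of the radius. The radii may follow the usual test or form any nonsummable null sequence. This covers the original algorithm of Burke, Lewis and Overton, without bounded level sets. Two restrictions are sharp in the plane: accepting simple decrease up to $\lambda$ times the radius can fail on a coercive polynomial for every $\lambda>1$, and every prescribed summable sequence of radii fails on some function. Finally, we study backtracking from a unit step with Armijo parameter zero and perturbations bounded by the decrease. It converges almost surely for every strongly convex function of at least two variables, but can fail for a convex function.

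**Key words.** gradient sampling, nonsmooth optimization, Clarke subdifferential, line search, simple decrease

**AMS subject classifications.** 65K10, 90C26

## 1. Introduction

The gradient sampling (GS) algorithm of Burke, Lewis and Overton [BLO05] minimizes a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ using gradients at the current iterate and at $m\ge n+1$ random points of a surrounding ball. The shortest convex combination of these gradients gives the direction of an Armijo search. The resulting point is perturbed if $f$ is not differentiable there.

The standard convergence result is due to Kiwiel [Kiw07, Theorem 3.3]. With probability 1, either the objective values tend to $-\infty$, or the sampling radii tend to zero and every cluster point is Clarke stationary. Here $f$ is continuously differentiable on an open set, which must have full measure, as observed in [BCL+20]. The theorem relies on three safeguards.

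1. The Armijo parameter is positive. Yet the implementation in [BLO05] worked best with the value zero, a gap between theory and practice noted in [Kiw07, section 4].
2. Perturbations are no longer than the step. The original algorithm bounds them only by the sampling radius. For that algorithm, [Kiw07, Theorem 3.4] assumes a bounded level set and covers only the cluster points of a subsequence.
3. The radius is reduced only after a short convex combination of gradients has been found.

Later work treats adaptive sampling [CQ13], the differentiability check [HSS16], directionally Lipschitz functions [BL21], subsmooth functions [BCM25] and noise [BCZ26]. A related method has complexity guarantees for all Lipschitz functions [DDL+22]. To our knowledge, all these analyses use a sufficient decrease test.

We show that stationarity of all cluster points survives when the safeguards are relaxed simultaneously. The Armijo parameter may be zero for steps within the sampling ball, and perturbations need only be of the order of the radius (Theorem 3.6). This theorem contains Kiwiel's. It also answers the last open question of [BLO05, section 3], on stationarity of all cluster points, for the unrevised algorithm (Corollary 3.7). The stationarity test may be replaced by any radii $\epsilon_k\to0$ with $\sum_k\epsilon_k=\infty$ (Theorem 4.1), and no prescribed summable sequence works for all $f$ (Proposition 4.2). Our proofs do not use continuity of the gradient, so we do not assume it. The improvements just listed are already new in Kiwiel's class of functions.

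The sampling radius is exactly the range in which simple decrease is always safe. Enlarging that range by any factor $\lambda>1$ permits failure on a polynomial in two variables (Theorem 4.4). The search that backtracks from a unit step with Armijo parameter zero can fail even on a convex function. For strongly convex functions and $n\ge2$, however, the randomness of the sample rescues it, provided perturbations are bounded by the decrease (Theorem 4.6).

Kiwiel's proof uses sufficient decrease to control the length of every step. We show instead that, away from stationary points, a decrease proportional to $\epsilon_k$ occurs with a probability bounded below *independently of $\epsilon_k$*. These iterations pay for the distance traveled in all the others. The probability bound comes from the compression argument of learning theory and scenario optimization [FW95, CC06]. The passage from summable steps to convergence follows [Kiw07]. Simple decrease with prescribed step sizes has a precedent in random direct search for smooth functions [BGR20, ES25].

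Section 2 states the algorithm, and section 3 analyzes it. Section 4 treats modifications and the counterexamples.

## 2. The gradient sampling algorithm

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and $D$ is a Borel set of full measure at whose points $f$ is differentiable. We write $B(x,\epsilon)$ for the closed Euclidean ball, $\operatorname{Proj}(0\,|\,G)$ for the least-norm element of a closed convex set $G$, and $\partial f$ for the Clarke subdifferential [Cla83]. For $\epsilon\ge0$, put
$$
\partial_\epsilon f(x):=\operatorname{co}\partial f(B(x,\epsilon)),\qquad S(x,\epsilon):=\operatorname{dist}(0\,|\,\partial_\epsilon f(x)).
$$
A point $x$ is *$\epsilon$-stationary* if $S(x,\epsilon)=0$, and *stationary* if $S(x,0)=0$. We have $\nabla f(x)\in\partial f(x)$ on $D$. The mapping $(x,\epsilon)\mapsto\partial_\epsilon f(x)$ is closed and locally bounded, so $S$ is lower semicontinuous.

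**Algorithm 2.1.**

*Step 0 (initialization).* Choose $x^1\in D$, $\beta,\gamma,\mu,\theta\in(0,1)$, $\beta_0\in[0,\beta]$, $\zeta\in(0,1]$, $M,\epsilon_1,\nu_1>0$ and $m\ge n+1$. Put $k:=1$.

*Step 1 (sampling).* Draw independent uniform points $x^{k1},\dots,x^{km}$ from $B(x^k,\epsilon_k)$, and put
$$
G_k:=\operatorname{co}\{\nabla f(x^k),\nabla f(x^{k1}),\dots,\nabla f(x^{km})\}.
$$

*Step 2 (direction).* Compute $g^k:=\operatorname{Proj}(0\,|\,G_k)$.

*Step 3 (radius).* If $|g^k|\le\nu_k$, put $(\epsilon_{k+1},\nu_{k+1}):=(\mu\epsilon_k,\theta\nu_k)$ and $x^{k+1}:=x^k$, and go to Step 6. Otherwise keep the radius and the target $\nu_k$ unchanged, and put $d^k:=-g^k/|g^k|$.

*Step 4 (line search).* Choose $\ell_k\ge\zeta\min\{\epsilon_k,|g^k|\}$. Let $t_k$ be the largest $t\in\{\ell_k,\gamma\ell_k,\gamma^2\ell_k,\dots\}$ such that
$$
f(x^k+td^k)<f(x^k)-
\begin{cases}\beta_0t|g^k|&\text{if }t\le\epsilon_k,\\ \beta t|g^k|&\text{if }t>\epsilon_k.\end{cases}\tag{2.1}
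$$
Put $z^k:=x^k+t_kd^k$ and $\Delta_k:=f(x^k)-f(z^k)$.

*Step 5 (update).* If $z^k\in D$, put $x^{k+1}:=z^k$. Otherwise choose $x^{k+1}\in D$ with
$$
f(x^k)-f(x^{k+1})\ge\min\{\beta t_k|g^k|,\Delta_k/2\},\qquad |x^{k+1}-z^k|\le M\epsilon_k.\tag{2.2}
$$

*Step 6.* Replace $k$ by $k+1$ and return to Step 1.

We discard the null event that a sample point lies outside $D$. The line search is finite because $\langle\nabla f(x^k),d^k\rangle\le-|g^k|$. Step 5 is feasible because $D$ is dense and $f$ is continuous. Conditions (2.2) also hold when $x^{k+1}=z^k$.

Let $\mathcal F_k$ denote the history just before the $k$th sample is drawn. Given $\mathcal F_k$, that sample is independent and uniform. The choices in Steps 4 and 5 may be arbitrary, provided they are $\mathcal F_{k+1}$-measurable.

Three special cases deserve mention.

- The original GS algorithm, as formulated in [Kiw07, section 2] with zero stopping tolerances, has $\beta_0=\beta$ and $\ell_k=M=1$. One may take $\zeta=\min\{1,1/\epsilon_1\}$. Its perturbations preserve the Armijo inequality, so they satisfy (2.2).
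- Kiwiel's revision also requires $|x^{k+1}-z^k|\le t_k$.
- With $\beta_0=0$ and $\ell_k=\epsilon_k$, Step 4 is the search of [Kiw07, section 4.2] with Armijo parameter zero. It only compares values of $f$.

If $t_k>\epsilon_k$, then (2.1) and (2.2) give $f(x^k)-f(x^{k+1})\ge\beta t_k|g^k|/2$. Hence every iteration that reaches Step 4 satisfies
$$
|x^{k+1}-x^k|\le(1+M)\epsilon_k+\frac{2\,[f(x^k)-f(x^{k+1})]}{\beta|g^k|}.\tag{2.3}
$$

## 3. Convergence analysis

We need three preliminary lemmas. The first bounds from below the probability that a least-norm element computed from a sample is valid for most of the distribution. Its proof is the compression argument of [FW95, CC06].

**Lemma 3.1.** *Let $m\ge n+1$ and $\alpha\in(0,1)$. There is $p>0$, depending only on $m$ and $\alpha$, with the following property. Let $v_0\in\mathbb R^n$ be fixed, and let $v_1,\dots,v_m$ be independent with a common law $P$ on $\mathbb R^n$. Put*
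$$
g:=\operatorname{Proj}(0\,|\operatorname{co}\{v_0,\dots,v_m\}),\qquad V(g):=P\{v:\langle v,g\rangle<|g|^2\}.
$$
*Then $\mathbb P(V(g)\le\alpha)\ge p$. The same holds if $v_0$ is omitted.*

*Proof.* Choose $N>m$ with $\binom Nm(1-\alpha)^{N-m}\le\frac12$, and extend the sample to $v_1,\dots,v_N$. For each $m$-element set $I\subset\{1,\dots,N\}$, let $g_I$ be computed from $v_0$ and $\{v_i\}_{i\in I}$.

By Carathéodory's theorem, some $g_I$ equals the least-norm element of $\operatorname{co}\{v_0,\dots,v_N\}$. For that $I$, we have $\langle v_j,g_I\rangle\ge|g_I|^2$ for all $j\notin I$. For a fixed $I$, these inequalities hold with probability $\mathbb E(1-V(g))^{N-m}$. The union bound gives
$$
1\le\binom Nm\big[\mathbb P(V(g)\le\alpha)+(1-\alpha)^{N-m}\big].
$$
Take $p:=1/\big(2\binom Nm\big)$. The argument is the same without $v_0$. ∎

The next lemma is a version of Goldstein's descent estimate [Gol77] that tolerates a small set of bad gradients. We prove it by Steklov averaging, a device also used in [Kiw10].

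**Lemma 3.2.** *Let $f$ be $L$-Lipschitz on $B(x,\epsilon)$, let $0<|g|\le L$, and put $d:=-g/|g|$. Let $\rho\in(0,1)$, and suppose that*
$$
\operatorname{vol}\{y\in B(x,\epsilon)\cap D:\langle\nabla f(y),g\rangle<|g|^2\}\le\rho^{n+1}\operatorname{vol}B(x,\epsilon).\tag{3.1}
$$
*Then $f(x+td)\le f(x)-t|g|+6\rho L\epsilon$ for all $t\in[0,\epsilon]$.*

*Proof.* For $0\le s\le(1-\rho)\epsilon$, let $\varphi(s)$ be the mean of $f$ over $B(x+sd,\rho\epsilon)\subset B(x,\epsilon)$. Then $|\varphi(s)-f(x+sd)|\le\rho L\epsilon$. By dominated convergence, $\varphi'(s)$ is the mean of $\langle\nabla f,d\rangle$ over the same small ball.

The set in (3.1) occupies at most a fraction $\rho$ of this ball. Almost everywhere, the integrand is at most $L$ on that set and at most $-|g|$ off it. Thus $\varphi'\le-|g|+2\rho L$. For $s:=(1-\rho)t$ we obtain
$$
f(x+td)\le\varphi(s)+2\rho L\epsilon\le\varphi(0)-s|g|+4\rho L\epsilon\le f(x)-t|g|+6\rho L\epsilon.\qquad∎
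$$

The third lemma is a standard weighted form of the conditional Borel–Cantelli lemma.

**Lemma 3.3.** *Let $w_k\ge0$ be uniformly bounded and $\mathcal F_k$-measurable. Let $A_k\in\mathcal F_{k+1}$ satisfy $\mathbb P(A_k\,|\,\mathcal F_k)\ge p>0$ on $\{w_k>0\}$. With probability 1, $\sum_kw_k1_{A_k}<\infty$ implies $\sum_kw_k<\infty$.*

*Proof.* Rescale so that $w_k\le1$. Then
$$
\mathbb E(e^{-w_k1_{A_k}}\,|\,\mathcal F_k)\le1-pw_k/2\le e^{-pw_k/2}.
$$
Hence $\exp\sum_{j<k}w_j(p/2-1_{A_j})$ is a nonnegative supermartingale. It is therefore bounded with probability 1, which gives the assertion. ∎

Let $A_k(\rho)$ be the event that (3.1) holds for $(x,\epsilon,g)=(x^k,\epsilon_k,g^k)$. Applying Lemma 3.1 conditionally, with $v_0=\nabla f(x^k)$, gives
$$
\mathbb P(A_k(\rho)\,|\,\mathcal F_k)\ge p(\rho)>0\quad\text{for all }k.\tag{3.2}
$$

The next two results do not depend on how Step 3 updates $\epsilon_k$ and $\nu_k$. They use only that $\epsilon_k\in(0,\bar\epsilon]$ and $\nu_k\ge0$ are $\mathcal F_k$-measurable, where $\bar\epsilon$ is a constant.

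**Lemma 3.4.** *Let $\sigma>0$, and let $K\subset\mathbb R^n$ be such that $f$ is Lipschitz on $K+B(0,2\bar\epsilon)$. There are constants $\rho\in(0,1)$ and $c>0$ such that*
$$
f(x^k)-f(x^{k+1})\ge c\,\epsilon_k
$$
*whenever $x^k\in K$, $|g^k|\ge\sigma$, $|g^k|>\nu_k$ and $A_k(\rho)$ occurs.*

*Proof.* Let $L$ be the Lipschitz constant. Put $b:=\min\{\gamma,\zeta,\zeta\sigma/\bar\epsilon\}$, and choose $\rho$ with $6\rho L<(1-\beta)b\sigma$. Let $\tau$ be the largest member of $\{\ell_k,\gamma\ell_k,\dots\}$ not exceeding $\epsilon_k$. Then $\tau\ge b\epsilon_k$, and Lemma 3.2 gives
$$
f(x^k+\tau d^k)\le f(x^k)-\tau|g^k|+6\rho L\epsilon_k<f(x^k)-\beta\tau|g^k|.
$$
So $\tau$ passes (2.1), and either $t_k=\tau$ or $t_k>\epsilon_k$. In both cases $t_k\ge b\epsilon_k$ and $\Delta_k>\beta t_k|g^k|$. By (2.2), we may take $c:=\beta b\sigma/2$. ∎

Cluster points are random, so we work with a countable family of neighborhoods, as is also done in [BCM25]. Call a ball *rational* if its center and radius are rational.

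**Proposition 3.5.** *Put $\epsilon_\infty:=\limsup_k\epsilon_k$. With probability 1 the following holds. If $\nu_k\to0$ and $\{x^k\}$ has a cluster point $\bar x$ that is not $\epsilon_\infty$-stationary, then $x^k\to\bar x$ and $\sum_k\epsilon_k<\infty$.*

*Proof.* (i) For a closed rational ball $K$ and a rational $\sigma>0$, define
$$
w_k:=\begin{cases}\epsilon_k&\text{if }x^k\in K\text{ and }\nu_k<\sigma\le S(x^k,\epsilon_k),\\0&\text{otherwise.}\end{cases}
$$
These weights are $\mathcal F_k$-measurable. Since $|g^k|\ge S(x^k,\epsilon_k)$, Lemma 3.4 gives
$$
c\,w_k1_{A_k(\rho)}\le f(x^k)-f(x^{k+1}).
$$
By (3.2) and Lemma 3.3, outside a single null set, $\inf_kf(x^k)>-\infty$ implies $\sum_kw_k<\infty$ for all pairs $(K,\sigma)$.

(ii) Fix a run outside this null set that satisfies the hypotheses. By monotonicity, $f(x^k)\downarrow f(\bar x)$. By lower semicontinuity, there are $r>0$ and a rational $\sigma>0$ with $S(\bar x,\epsilon_\infty+2r)\ge\sigma$. Choose a closed rational ball $K\subset B(\bar x,r)$ with $\bar x$ in its interior.

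For large $k$, the inclusion $x^k\in K$ implies $|g^k|\ge S(x^k,\epsilon_k)\ge\sigma>\nu_k$, and hence $w_k=\epsilon_k$. Part (i) and (2.3) now give
$$
\sum_{k:\,x^k\in K}\epsilon_k<\infty,\qquad\sum_{k:\,x^k\in K}|x^{k+1}-x^k|<\infty.\tag{3.3}
$$

(iii) Choose $r'>0$ with $B(\bar x,2r')\subset K$. Choose $j$ such that $|x^j-\bar x|<r'$ and the terms with $k\ge j$ in the second sum total less than $r'$. By induction, $x^k\in B(\bar x,2r')$ for all $k\ge j$. Both sums in (3.3) therefore include all large $k$. Hence $\sum_k\epsilon_k<\infty$, and $\{x^k\}$ converges, necessarily to $\bar x$. ∎

We can now prove the main result.

**Theorem 3.6.** *Let $f$ be locally Lipschitz, and let $\{x^k\}$ be generated by Algorithm 2.1, where $\beta_0=0$ is allowed. With probability 1:*

*(i) Every cluster point of $\{x^k\}$ is stationary.*

*(ii) Either $|x^k|\to\infty$, or $\nu_k\downarrow0$ and $\epsilon_k\downarrow0$.*

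*(iii) In (ii), the alternative $|x^k|\to\infty$ may be replaced by $f(x^k)\downarrow-\infty$ in each of two cases: $f$ is Lipschitz on $\mathbb R^n$; or $\beta_0>0$ and Step 5 always satisfies $|x^{k+1}-z^k|\le t_k$.*

*Proof.* Say that a run *stalls* if Step 3 makes only finitely many reductions. In such a run, $\epsilon_k$ is eventually a constant $\epsilon>0$, and eventually $|g^k|>\nu_k\ge\sigma$ for some rational $\sigma>0$.

For each closed rational ball $K$ and rational $\sigma>0$, take $\rho$ and $c$ from Lemma 3.4, and apply Lemma 3.3 with $w_k:=1_{\{x^k\in K\}}$. Outside a single null set, if $x^k\in K$ infinitely often, then $A_k(\rho)$ occurs at infinitely many of these iterations. A stalled run that visits some $K$ infinitely often thus decreases $f$ by at least $c\epsilon$ infinitely often. This is impossible, because $f$ is bounded on $K$. This proves (ii).

If $f$ is Lipschitz on $\mathbb R^n$, the same argument with $K=\mathbb R^n$ shows that almost every stalled run has $f(x^k)\downarrow-\infty$. In the second case of (iii), a stalled run eventually satisfies
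$$
f(x^k)-f(x^{k+1})\ge\beta_0\sigma t_k/2\ge\beta_0\sigma|x^{k+1}-x^k|/4.
$$
If its values are bounded below, its iterates are bounded, which (ii) excludes. This proves (iii).

Finally, let $\bar x$ be a cluster point. By (ii), $\nu_k\downarrow0$ and $\epsilon_k\downarrow0$. If $\bar x$ were not stationary, Proposition 3.5 would give $x^k\to\bar x$. At each of the infinitely many reductions, $S(x^k,\epsilon_k)\le|g^k|\le\nu_k$. Lower semicontinuity then yields $S(\bar x,0)=0$, a contradiction. ∎

**Corollary 3.7.** *With probability 1, every cluster point of the original GS algorithm, run with $\nu_1>0$, $\mu,\theta\in(0,1)$ and zero stopping tolerances, is stationary. No assumption on the level sets is needed.*

*Proof.* This algorithm is the first special case listed in section 2. ∎

*Remark 3.8.*

(i) Part (i) and the second case of part (iii) of Theorem 3.6 contain [Kiw07, Theorem 3.3], with the full measure correction of [BCL+20].

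(ii) Kiwiel answered the cluster point question of [BLO05] for his revised perturbation rule [Kiw07, Remark 3.7(iii)]. Corollary 3.7 shows that the revision is unnecessary for this conclusion.

(iii) The probability in (3.2) may be very small in high dimensions. We use only its independence of $k$, and we make no claim of efficiency.

## 4. Modifications

We now vary the radius rule and the line search. The counterexamples use the following cutoff. For each $\eta>0$ there is a $C^\infty$ function $\chi:\mathbb R^2\to[0,1]$, equal to 1 near the origin and supported in the open unit disc, such that
$$
|x|\,|\nabla\chi(x)|\le\eta.\tag{4.1}
$$
A slowly varying function of $\log|x|$ will do. Inequality (4.1) is invariant under dilations.

### 4.1. Prescribed radii

Suppose Step 3 no longer sets $\epsilon_k$ and $\nu_k$, but still skips the line search when $|g^k|\le\nu_k$. Instead, let $\epsilon_k\in(0,\bar\epsilon]$ and $\nu_k\ge0$ be any $\mathcal F_k$-measurable choices with $\nu_k\to0$. For example, one may take $\epsilon_k=1/k$ and $\nu_k=0$.

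**Theorem 4.1.** *For this variant, with probability 1, if $\sum_k\epsilon_k=\infty$, then every cluster point is $(\limsup_k\epsilon_k)$-stationary. In particular, all cluster points are stationary if also $\epsilon_k\to0$, and all are $\epsilon$-stationary if $\epsilon_k\equiv\epsilon$.*

*Proof.* Apply Proposition 3.5. ∎

For a fixed radius, this gives the cluster point conclusion of [Kiw07, Theorem 3.6] without a bounded level set.

Nonsummability is clearly needed when all steps are bounded by the radii. It is also needed for the standard Armijo search, whose steps have no such bound.

**Proposition 4.2.** *Let $n=2$, $\beta_0=\beta$, $\ell_k\equiv1$ and $\nu_k\equiv0$. Let $\{\epsilon_k\}$ be a deterministic positive summable sequence, and let $\delta\in(0,1)$. There are a Lipschitz function $f$, of class $C^\infty$ on the complement $D$ of a line, and a point $x^1\in D$, such that $\{x^k\}$ converges to a nonstationary point with probability at least $1-\delta$.*

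*Proof.* (i) We first plan a zigzag path. Put
$$
b:=\gamma(1-\gamma)/8,\qquad c:=b/4,\qquad\lambda:=1+b/2,\qquad F(x):=bx_1+|x_2|.
$$
The numbers $h_k:=2\sum_j\lambda^{-|k-j|}\epsilon_j$ are summable and satisfy $h_k\ge2\epsilon_k$ and $\lambda^{-1}\le h_{k+1}/h_k\le\lambda$. Put $H_k:=h_k+h_{k+1}$. Choose $k_0$ so that $2H_k/\gamma\le1$ for $k\ge k_0$ and $\epsilon_k\le k_0-k$ for $k<k_0$.

For $k\le k_0$, put $y^k:=(0,h_{k_0}+k_0-k)$, and put $\tau_k:=1$ for $k<k_0$. For $k\ge k_0$, let $\tau_k$ be the power of $\gamma$ in $[2H_k,2H_k/\gamma)$. Let $y^{k+1}$ lie to the left of $y^k$, at distance $\tau_k$, with second coordinate $(-1)^{k+1-k_0}h_{k+1}$. Put $e^k:=(y^{k+1}-y^k)/\tau_k$.

The points $y^k$ are distinct and converge to a point $\bar y$ of the axis $\{x_2=0\}$. No ball $B(y^k,\epsilon_k)$ meets this axis. For $k\ge k_0$ we have $\sigma_k:=|e^k_2|=H_k/\tau_k\in(\gamma/2,1/2]$, $e_1^k\le-1/2$, and $h_{k+1}-h_k\le b\tau_k/4$. It follows that
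$$
\langle\nabla F(y^k),e^k\rangle\le-c,\qquad F(y^{k+1})\le F(y^k)-c\tau_k.\tag{4.2}
$$
These inequalities are immediate for $k<k_0$.

For $k\ge k_0$ and $t\ge\tau_k/\gamma$, we have $2h_k\le\lambda H_k\le\lambda\gamma\sigma_kt$. Since $1-\lambda\gamma\ge(1-\gamma)/2$,
$$
F(y^k+te^k)-F(y^k)\ge\sigma_kt-2h_k-bt\ge bt.\tag{4.3}
$$

(ii) Next we adjust the gradient at each $y^j$. Put $q^j:=-ce^j-\nabla F(y^j)$, so that $|q^j|\le2$. Take $\chi$ from (4.1) with $\eta=c/8$, and define
$$
f(x):=F(x)+\sum_j\chi\Big(\frac{x-y^j}{r_j}\Big)\langle q^j,x-y^j\rangle.
$$
Choose $r_j\in(0,\epsilon_j)$ so small that the discs $U_j:=B(y^j,r_j)$ are disjoint and
$$
2r_j\le b\inf_{k\ne j}\operatorname{dist}(y^k\,|\,U_j),\qquad m\sum_k\frac{\operatorname{vol}(U_j\cap B(y^k,\epsilon_k))}{\pi\epsilon_k^2}\le2^{-j}\delta.\tag{4.4}
$$
This is possible because a small neighborhood of $y^j$ meets only finitely many of the balls $B(y^k,\epsilon_k)$.

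The function $f$ is Lipschitz, and it is smooth off the axis. It satisfies $f(y^j)=F(y^j)$, $\nabla f(y^j)=-ce^j$, and $|f-F|\le2r_j$ on $U_j$. Near $\bar y$ and off the axis, $\partial f/\partial x_1\ge\min\{b,c/2\}-2\eta=c/4$. Thus $\bar y$ is not stationary.

(iii) Start at $x^1:=y^1$. Suppose $x^k=y^k$ and the $k$th sample misses every $U_j$. By (4.2), $g^k=-ce^k$, and $\tau_k$ passes the Armijo test. Longer trial steps exist only for $k\ge k_0$. They end outside $U_k$, and they fail the test by (4.3) and the first condition in (4.4). Hence $x^{k+1}=y^{k+1}$. By the second condition in (4.4), the probability of ever leaving the planned path is at most $\delta$. ∎

### 4.2. One comparison per iteration

As in [Kiw07, section 4.3], null steps remove the need for a differentiability check. Start anywhere, omit $\nabla f(x^k)$ from $G_k$, and replace Steps 4 and 5 by
$$
x^{k+1}:=\begin{cases}x^k+\epsilon_kd^k&\text{if }f(x^k+\epsilon_kd^k)<f(x^k),\\x^k&\text{otherwise.}\end{cases}
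$$
Inequality (2.3) is then trivial, and (3.2) follows from the last assertion of Lemma 3.1. The proof of Lemma 3.4 applies with $\tau=\epsilon_k$. Therefore Theorem 3.6(i)–(ii) and Theorem 4.1 hold for this variant.

### 4.3. Simple decrease outside the sampling ball

The *unit variant* of Algorithm 2.1 uses the search
$$
t_k:=\max\{t\in\{1,\gamma,\gamma^2,\dots\}:f(x^k+td^k)<f(x^k)\},
$$
and replaces (2.2) by
$$
f(x^k)-f(x^{k+1})\ge\Delta_k/2,\qquad|x^{k+1}-z^k|\le\Delta_k.\tag{4.5}
$$
It is classical that simple decrease can defeat a deterministic descent method [DS83, section 6.3]. A counterexample for GS must also survive infinitely many random samples.

In this subsection, $n=2$ and $D$ consists of all points of differentiability. We say that the unit variant *cycles on $f$* if, for every $\delta>0$, there is a nonempty open set of starting points from each of which the following has probability at least $1-\delta$: every iteration accepts $t_k=1$ without perturbation, and $\{x^k\}$ is bounded and has no stationary cluster point.

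Fix $N\ge3$. Put $\omega:=2\pi/N$, $R:=1/(2\sin(\omega/2))$ and $e(\phi):=(\cos\phi,\sin\phi)$. The points $a^i:=R\,e(i\omega)$, indexed modulo $N$, form a regular polygon with unit sides. Put
$$
u^i:=a^i-a^{i+1}=e(i\omega+\omega/2-\pi/2),\qquad w^i:=-e(i\omega+\omega/2).
$$
The *$i$th coordinates* $(s,y)$ of $x$ are defined by $x=a^i+su^i+yw^i$, and we write $r:=\sqrt{s^2+y^2}$. Consecutive frames are related by
$$
su^i+yw^i=(s\cos\omega-y\sin\omega)u^{i+1}+(s\sin\omega+y\cos\omega)w^{i+1}.\tag{4.6}
$$

**Lemma 4.3.** *Let $\kappa\ge0$ satisfy*
$$
q:=\cos\omega+\kappa\sin\omega\in(0,1),\qquad\xi:=(\sin\omega-\kappa\cos\omega)/q>0.
$$
*Let $\epsilon'>\epsilon_1$ and $b>0$. Suppose that, for each $i$, $f$ is $C^1$ near $B(a^i,\epsilon')$ and satisfies the following in the $i$th coordinates:*

*(a) $f=s+O(s^2)$, $\partial_sf=1+O(s)$ and $\partial_yf=y+\kappa s+O(s^2)$ as $s\downarrow0$ with $0<y<2\xi s$;*

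*(b) $\operatorname{vol}\{x\in B(a^i,\epsilon'):\partial_sf(x)\le1+h\}=O(h^b)$ as $h\downarrow0$.*

*Then the unit variant cycles on $2\nu_1f$.*

*Proof.* Let $T_i:=\{0<s<s_0,\ 0<y<2\xi s\}$ in the $i$th coordinates, with $s_0$ small, and put $\Phi(x):=x-\nabla f(x)/|\nabla f(x)|$. For $x\in T_i$, (a) gives
$$
\Phi(x)=a^{i+1}+su^i-\kappa sw^i+O(s^2).
$$
By (4.6), the $(i+1)$st coordinates of $\Phi(x)$ are $(qs,\xi qs)+O(s^2)$. Thus, for small $s_0$, we have $\Phi(T_i)\subset T_{i+1}$, the coordinate $s$ is multiplied by at most $(1+q)/2$, and
$$
f(\Phi(x))=qs+O(s^2)<f(x).
$$
We may also assume that $|\nabla f(x)|>1/2$ and $B(x,\epsilon_1)\subset B(a^i,\epsilon')$ for $x\in T_i$.

Consequently, an iteration at $x\in T_i$ keeps the radius and moves to $\Phi(x)$ unless some sample point $z$ satisfies $\langle\nabla f(z),\nabla f(x)\rangle<|\nabla f(x)|^2$. Since $\nabla f(x)=u^i+O(s)$, such a point has $\partial_sf(z)\le1+O(s)$. By (b), this happens with probability $O(s^b)$.

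Summing a geometric series, a run started in $T_1$ follows $\Phi$ forever with probability $1-O(s_0^b)$. Its cluster points are then the vertices, where $\nabla f(a^i)=u^i\ne0$. ∎

**Theorem 4.4.** *Let $n=2$, and fix any $\gamma,\mu,\theta\in(0,1)$, $\nu_1>0$ and $m\ge3$.*

*(i) For every $\epsilon_1\in(0,1)$, the unit variant cycles on some coercive polynomial.*

*(ii) For every $\epsilon_1\in(0,1/10]$, it cycles on some coercive convex function.*

*Proof.* (i) Choose $\epsilon'$ with $\max\{\epsilon_1,1/2\}<\epsilon'<1$. Choose $N\ge5$ so large that $R\sin\omega=\cos(\omega/2)>\epsilon'$, and then $\alpha\in(0,\omega/2)$ with $\epsilon'':=R\sin(\omega-\alpha)>\epsilon'$. We use $\kappa=0$, so $q=\cos\omega$ and $\xi=\tan\omega$.

Consider
$$
H_0(x):=\max_j\langle e(j\omega+\omega/2-\alpha),x\rangle.
$$
The $j$th term is active at polar angles in $[j\omega-\alpha,(j+1)\omega-\alpha]$. In the interior of $B(a^i,\epsilon'')$, the polar angle differs from $i\omega$ by less than $\omega-\alpha$. Only the terms $j=i-1$ and $j=i$ can be active there. Their derivatives along $u^i$ are $\sin(\omega+\alpha)>0$ and $\sin\alpha>0$.

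Mollify $H_0$ with a radial kernel of radius less than $\epsilon''-\epsilon'$. By rotational symmetry, the result has equal values at the vertices. After scaling and subtracting a constant, we obtain a smooth function $H$, with Lipschitz constant $L$, such that $H(a^i)=0$ and $\partial_sH\ge2$ on $B(a^i,\epsilon')$.

Take $\chi$ from (4.1) with $\eta=1/(8+2L)$, and put $\chi_i(x):=\chi((x-a^i)/(1-\epsilon'))$. Then $\chi_i$ vanishes on $B(a^j,\epsilon')$ for $j\ne i$. Choose $\tau\in(0,1)$ with $\chi_i=1$ on $B(a^i,\tau)$. Define $\Psi_i$ in the $i$th coordinates, and then $F$, by
$$
\Psi_i:=\frac{y^2}2+\int_0^s\Big(1+\frac{2(t^2+y^2)}{\tau^2+t^2+y^2}\Big)dt,\qquad F:=H+\sum_i\chi_i(\Psi_i-H).
$$
For $r\le\tau$ we have $\partial_sF\ge1+r^2$. For $\tau\le r\le\epsilon'$ we have $\partial_s\Psi_i\ge2$ and $|\Psi_i-H|\le(4+L)r$, so $\partial_sF\ge2-\eta(4+L)=3/2$. Therefore
$$
F=s+y^2/2+O(r^3)\ \text{ near }a^i,\qquad\partial_sF\ge1+r^2/2\ \text{ on }B(a^i,\epsilon').
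$$

Approximate $F$ in $C^3$ by polynomials on a disc containing all these balls. Hermite interpolation corrects their derivatives of order at most 2 at the vertices to match those of $F$, and the corrections tend to zero in $C^3$. Adding a small positive multiple of $\prod_i|x-a^i|^{2J}$, with $J\ge2$ large, preserves these derivatives and makes the polynomial coercive. For a sufficiently close approximation $f$, Taylor's formula gives $|\partial_sf-\partial_sF|\le r^2/4$ on each $B(a^i,\epsilon')$. Hence Lemma 4.3 applies with $b=1$.

(ii) Take $N=3$, $\kappa=2/\sqrt3$ and $\epsilon'=0.11$. Then $q=1/2$ and $\xi=5/\sqrt3$. Define $f:=\max_if_i$, where, in the $i$th coordinates,
$$
f_i:=s+\tfrac12\max\{y+\kappa s,0\}^2+\tfrac13(s+r)^3.
$$
Each $f_i$ is convex and $C^1$. The function $f$ is coercive because $f_i\ge s$ and the vectors $u^i$ positively span the plane.

The point $a^i$ has $(i-1)$st coordinates $(-1,0)$ and $(i+1)$st coordinates $(-1/2,\sqrt3/2)$. The functions $s$, $y+\kappa s$ and $s+r$ have Lipschitz constants $1$, $\sqrt{7/3}$ and $2$. On $B(a^i,0.11)$ we therefore have
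$$
f_i\ge-0.11,\qquad f_{i-1}\le-0.89+\frac{0.22^3}3,\qquad f_{i+1}\le-0.39+\frac{0.46^2}2+\frac{0.72^3}3<-0.15.
$$
So $f=f_i$ near this ball, and (a) holds. For $0<r\le1/2$, the identity $(r+s)(r-s)=y^2$ gives $s+r\ge y^2$, and hence
$$
\partial_sf_i\ge1+(s+r)^3/r\ge1+y^6.
$$
Thus (b) holds with $b=1/6$, and Lemma 4.3 applies. ∎

Given $\lambda>1$, apply part (i) with $\epsilon_1=1/\lambda$. The cycling runs accept steps of length exactly $\lambda\epsilon_k$. Hence Theorem 3.6(i) becomes false for $\beta_0=0$ if the threshold $\epsilon_k$ in (2.1) is replaced by $\lambda\epsilon_k$.

### 4.4. Unit steps on strongly convex functions

In the preceding examples, the samples rarely affect the direction. Strong convexity prevents this. We first record how randomness in the gradients passes to the direction.

**Lemma 4.5.** *Let $n\ge2$ and $v_0\ne0$. Let $v_1,\dots,v_m$ be independent random vectors with densities, and put $g:=\operatorname{Proj}(0\,|\operatorname{co}\{v_0,\dots,v_m\})$. If $Z$ is a Borel subset of the unit sphere of zero surface measure, then*
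$$
\mathbb P(g\notin\{0,v_0\},\ g/|g|\in Z)=0.
$$

*Proof.* Write $g$ as a convex combination, with positive weights, of an affinely independent family $\{v_i\}_{i\in I}$. Then $g$ is the least-norm point $g_I$ of the affine hull of that family. If $g\notin\{0,v_0\}$, then $|I|\le n$ and $I\ne\{0\}$. It suffices to treat each such $I$ separately. Since only null sets matter, we may replace the laws of the random vectors by nondegenerate Gaussian laws.

If $0\notin I$, use standard Gaussians centered at 0. The direction of $g_I$ is then uniform.

If $0\in I$, center them at $v_0$. Then $g_I$ is the projection of $v_0$ onto a uniformly distributed subspace of dimension $n-|I|+1\in[1,n-1]$. The squared cosine of its angle with $v_0$ is $|g_I|^2/|v_0|^2$, which has a beta density. Its law is also invariant under orthogonal maps fixing $v_0$. So its direction has a density on the sphere. ∎

**Theorem 4.6.** *Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be strongly convex, possibly nonsmooth. With probability 1, the unit variant has $\nu_k\downarrow0$ and $\epsilon_k\downarrow0$, and $\{x^k\}$ converges to the minimizer of $f$.*

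*Proof.* The iterates and their gradients are bounded, and $f(x^k)\downarrow f_\infty>-\infty$. If Step 3 makes infinitely many reductions, lower semicontinuity of $S$ gives a stationary cluster point. Then $f_\infty=\min f$, and the conclusion follows.

It remains to fix one of the countably many possible pairs $(\epsilon,\nu)$ and show that the event $\mathcal E$ that $(\epsilon_k,\nu_k)=(\epsilon,\nu)$ for all large $k$ is null.

(i) Let $Q_{x,v}$ be the law of $\operatorname{Proj}(0\,|\operatorname{co}\{v,\nabla f(y^1),\dots,\nabla f(y^m)\})$ for independent uniform points $y^i\in B(x,\epsilon)$. The least-norm element depends continuously on the vectors, and the uniform law on $B(x,\epsilon)$ is continuous in $x$ in total variation. Hence $Q_{x,v}$ is weakly continuous in $(x,v)$. In particular, $Q_{x,v}(W)$ is lower semicontinuous in $(x,v)$ for open $W$.

For each pair of open rational balls $U\subset\mathbb R^{2n}$ and $W\subset\mathbb R^n$ with $\inf_{(x,v)\in U}Q_{x,v}(W)>0$, apply Lemma 3.3 to
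$$
w_k:=1_{\{\epsilon_k=\epsilon,\ (x^k,\nabla f(x^k))\in U\}},\qquad A_k:=\{g^k\in W\}.
$$
It follows that almost every run in $\mathcal E$ has this property:

> (∗) If $(\bar x,v)$ is a cluster point of $\{(x^k,\nabla f(x^k))\}$ and $g\in\operatorname{supp}Q_{\bar x,v}$, then $(\bar x,g)$ is a cluster point of $\{(x^k,g^k)\}$.

Fix such a run, and let $C\ne\emptyset$ be the compact set of cluster points of $\{x^k\}$. We derive a contradiction.

(ii) Let $\bar x\in C$, choose $v$ as in (∗), and write $Q:=Q_{\bar x,v}$. Then $v\in\partial f(\bar x)$. By (∗), every $g\in\operatorname{supp}Q$ satisfies $\nu\le|g|\le|v|$. Choose $\tau\in\{1,\gamma,\gamma^2,\dots\}$ with $\tau\le\epsilon$. Strict convexity gives
$$
\eta:=f(\bar x-\tau v/|v|)-f(\bar x)+\tau|v|>0.
$$
Let $L$ be a Lipschitz constant of $f$ on $B(\bar x,2\epsilon)$. Apply Lemmas 3.1 and 3.2 with $6\rho L\epsilon<\min\{\eta,\tau\nu\}$. With positive $Q$-probability,
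$$
f(\bar x-\tau g/|g|)-f(\bar x)+\tau|g|<\min\{\eta,\tau\nu\}.
$$
Consequently $Q(O)>0$, where
$$
O:=\{g\in\operatorname{supp}Q:\ g\ne v,\ f(\bar x-\tau g/|g|)<f(\bar x)\}.
$$

(iii) Let $g\in O$. By (∗), $(x^k,g^k)\to(\bar x,g)$ along a subsequence. Along it, the step $\tau$ eventually decreases $f$, so $t_k$ belongs to the finite set $T:=\{1,\gamma,\dots,\tau\}$. By (4.5), $\Delta_k\to0$ and $x^{k+1}-z^k\to0$. Hence $\bar x-tg/|g|\in C$ for some $t\in T$. The directions of all $g\in O$ thus lie in the closed set
$$
Z:=\bigcup_{t\in T}\{u:|u|=1,\ \bar x-tu\in C\}.
$$

By strong monotonicity, $\nabla f$ is injective on $D$ and has a Lipschitz inverse. Preimages of null sets under $\nabla f$ are therefore null, so the sampled gradients have densities. By Lemma 4.5 and $Q(O)>0$, the set $Z$ has positive surface measure.

We conclude that every $\bar x\in C$ is the center of a sphere that meets $C$ in a set of positive Hausdorff measure $\mathcal H^{n-1}$.

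(iv) Since $n\ge2$, it follows that $C$ is uncountable. Spheres with different centers intersect in $\mathcal H^{n-1}$-null sets. So $C$ contains uncountably many sets of positive measure with pairwise null intersections, and $\mathcal H^{n-1}(C)=\infty$.

But $C\subset\{f=f_\infty\}$. This level set is a point or the boundary of a compact convex body, and so has finite $\mathcal H^{n-1}$-measure. The contradiction shows that $\mathbb P(\mathcal E)=0$. ∎
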